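\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\newcommand{\cost}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Sm}{\mathcal S}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\begin{center}
{\bf\Large On exact controllability of neutral type systems in reflexive Banach spaces and the cost of control near the critical time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study linear neutral type systems with bounded operator coefficients in reflexive Banach spaces, finitely many arbitrary neutral delays and integrable distributed delays. Exact controllability in $W^{1,p}$, $1\le p\le\infty$, is shown to be equivalent to two frequency conditions, and the critical time $T_*$ is that of the associated difference equation. Suppose that these conditions hold and that the difference equation is controllable at $T_*$ itself, which is automatic for commensurate delays. Then either the system is controllable at $T_*$, or the cost of control at time $T_*+\varepsilon$ has the exact order $\varepsilon^{1/p-K}$, with an integer $K\ge1$ independent of $p$. For $n$-dimensional systems with one control, $K=n$. Finite-dimensional systems with one neutral delay and unequal controllability indices are generically controllable at the critical time, contrary to a statement of Rabah, Sklyar and Barkhayev.
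\end{abstract}

\section{Introduction}

Steering a neutral equation to a prescribed final function is a classical problem of control theory (see \cite{JL,OT,RS} and the references there). We consider it for the equation
\begin{equation}\label{sys}
\dot z(t)=\sum_{j=1}^N D_j\dot z(t-h_j)+Lz_t+Bu(t),\qquad t\ge0,
\end{equation}
where $0<h_1<\dots<h_N=1$, $z_t(\theta)=z(t+\theta)$ for $\theta\in[-1,0]$, and
$$
Lf=\int_{-1}^0A_2(\theta)f'(\theta)\dd\theta+\int_{-1}^0A_3(\theta)f(\theta)\dd\theta .
$$
The functions $z$ and $u$ take values in reflexive complex Banach spaces $X\ne\{0\}$ and $U$. The operators $D_j$, $B$ are bounded, and $A_2,A_3\in L_1(-1,0;\mathcal L(X))$. Integration by parts shows that retarded terms $Mz(t-\theta)$, $0\le\theta\le1$, are of the form $Lz_t$. If $N=1$, we write $D_1=A_{-1}$. We put
$$
D(\lambda)=I-\sum_j\e^{-\lambda h_j}D_j,\qquad
\Delta(\lambda)=\lambda D(\lambda)-\int_{-1}^0\e^{\lambda\theta}\bigl(\lambda A_2(\theta)+A_3(\theta)\bigr)\dd\theta .
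$$

Let $1\le p\le\infty$ and $z_0=0$. The system is \emph{exactly controllable at time $T$} if the map $u\mapsto z_T$ sends $L_p(0,T;U)$ onto $W^{1,p}(-1,0;X)$. The \emph{cost of control} is
$$
\cost_p(T)=\sup_{\|\varphi\|\le1}\ \inf\{\|u\|_{L_p(0,T;U)}:\ z_T=\varphi\},
$$
where $\|\varphi\|$ is the $\ell_p$-norm of the pair $(\|\varphi'\|_{L_p},\|\varphi(-1)\|)$. The cost does not increase with $T$, and it is finite exactly when the system is exactly controllable at time $T$. In the same way, with targets $v_T\in L_p(-1,0;X)$, we define the cost $\cost^0_p(T)$ of the difference equation
\begin{equation}\label{dif}
v(t)=\sum_{j=1}^ND_jv(t-h_j)+Bu(t),\qquad v_0=0 .
\end{equation}
We set $T_*=\inf\{T:\cost_p^0(T)<\infty\}$.

Our starting point is the theorem of Rabah and Sklyar \cite{RS}, completed and given a new proof by Rabah, Sklyar and Barkhayev \cite[Theorem 1.1]{RSB}. It concerns $X=\mathbb C^n$, $N=1$, $p=2$ and square integrable kernels. It says that exact controllability is equivalent to the condition ${\rm rank}(\Delta(\lambda)\ B)=n$ for all $\lambda$, together with controllability of the pair $(A_{-1},B)$. It also states that controllability then holds for $T>n_1$ and fails for $T\le n_1$, where $n_1$ is the largest controllability index of the pair. The case of several neutral delays is raised in the conclusion of \cite{RSB}.

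We extend this criterion to (\ref{sys}), determine how fast the cost grows as $T$ decreases to the critical time, and examine the critical time itself.

\begin{thm}\label{T1}
Let $1\le p\le\infty$. System (\ref{sys}) is exactly controllable at some time if and only if
\begin{enumerate}
\item[\rm(i)] $\Delta(\lambda)X+BU=X$ for every $\lambda\in\mathbb C$;
\item[\rm(ii)] there is $c>0$ such that $\|\e^{\lambda}D(\lambda)^*\xi\|+\|B^*\xi\|\ge c\|\xi\|$ for all $\lambda\in\mathbb C$, $\xi\in X^*$.
\end{enumerate}
In this case $T_*$ is finite and depends on neither $p$ nor $L$. The system is exactly controllable at every $T>T_*$ and at no $T<T_*$.

If $N=1$, condition {\rm(ii)} means that $BU+A_{-1}BU+\dots+A_{-1}^{\nu-1}BU=X$ for some $\nu$, and $T_*$ is the least such $\nu$, denoted by $n_1$.
\end{thm}

\begin{thm}\label{T2}
Assume {\rm(i)}, {\rm(ii)} and
\begin{enumerate}
\item[\rm(iii)] equation (\ref{dif}) is exactly controllable at time $T_*$.
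\end{enumerate}
Then there is an integer $K\ge0$ such that the following holds for every $p\in[1,\infty]$. If $K=0$, system (\ref{sys}) is exactly controllable at time $T_*$. If $K\ge1$, there are $c,C>0$ such that, for all small $\varepsilon>0$,
$$
c\,\varepsilon^{1/p-K}\le\cost_p(T_*+\varepsilon)\le C\,\varepsilon^{1/p-K}.
$$
Condition {\rm(iii)} follows from {\rm(ii)} if the delays $h_j$ are commensurate, in particular if $N=1$. It also follows from {\rm(ii)} if $\dim X<\infty$ and $\dim U=1$.
\end{thm}

\begin{thm}\label{T3}
Let $X=\mathbb C^n$, $U=\mathbb C^r$, ${\rm rank}\,B=r$ and $p=2$.
\begin{enumerate}
\item[\rm(1)] Under {\rm(i)--(iii)}, the set of states reachable at time $T_*$ is closed, and its codimension $d$ satisfies $K\le d\le rK$.
\item[\rm(2)] If $r=1$ and {\rm(i), (ii)} hold, then $T_*=K=d=n$.
\item[\rm(3)] If $N=1$, {\rm(i), (ii)} hold and $n=rn_1$, then $K\ge n_1$.
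\item[\rm(4)] If $N=1$, {\rm(ii)} holds and $n<rn_1$, then the system is exactly controllable at time $n_1$ for an open dense set of pairs $(A_2,A_3)$, both in $L_1\times L_1$ and in $L_2\times L_2$.
\end{enumerate}
\end{thm}

Thus Theorem~\ref{T2} applies to every controllable system considered in \cite{RSB}. The equality $n=rn_1$ means that all controllability indices coincide. By (3) and (4), the assertion of \cite{RSB} about $T=n_1$ is true in this case and generically false otherwise. Section~\ref{sec:ex} contains an elementary counterexample. It also shows that $K$ admits no bound in terms of $n$, and that without (iii) the cost can grow arbitrarily fast along a sequence of times.

Let us indicate the closest other results. Approximate controllability of matrix neutral systems with several delays was characterized by Yamamoto \cite{Y}. For the matrix difference equation (\ref{dif}), an equivalent form of (ii) was conjectured to be the criterion of exact controllability by Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS}. Fueyo and Chitour \cite{FC} proved this for $p=1$ by means of a corona theorem. For $N=1$ in Hilbert spaces, the equivalence of (ii) with the Kalman condition is due to Takahashi \cite{Ta}. Hu and Olive \cite{HO} showed, for a class of hyperbolic systems, that the critical time does not depend on lower order terms.

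The order $\varepsilon^{1/p-K}$ was found by Seidman and Yong \cite{Se,SY} for finite-dimensional ordinary differential equations, where the critical time is zero. Minimum energy null controls of delay equations are studied in \cite{Ba}. We have not found in the literature the criterion for operator coefficients, or the rate of Theorem~\ref{T2} even in the setting of \cite{RSB}.

The moment method of \cite{RS,RSB} is not available here, since the spectrum need not be discrete. We follow the scheme of the compactness--uniqueness method (see \cite{DO,Ol}), but our remainder term is not compact. In place of compactness we use approximate eigenvectors in a space of sequences, a device going back to Berberian \cite{Be}. The exact rate comes from a pointwise estimate for the adjoint equation, which works in $L_1$ and $L_\infty$ simultaneously. We obtain it with exponential weights, in the spirit of Combes and Thomas \cite{CT}.

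Section~\ref{sec:eq} reformulates the problem by duality, and Section~\ref{sec:est} contains the estimates. Necessity is proved in Section~\ref{sec:nec}, and sufficiency and the rate in Section~\ref{sec:suf}. Sections~\ref{sec:one} and~\ref{sec:mult} treat matrix systems with one and with several controls. Examples are given in Section~\ref{sec:ex}.

\section{Equivalent problems}\label{sec:eq}

Throughout, $1/p+1/q=1$ and duality brackets are bilinear. We write $\|\cdot\|_{q,E}$ for the norm of $L_q(E)$, and $\|\cdot\|_{q,T}$ if $E=(0,T)$. Functions on $(0,\infty)$ are extended by zero to the left, and ``locally'' means ``on every interval $(0,\tau)$''. For $t>0$ and $s\ge0$ we put $Jg(t)=\int_0^tg$ and $S_sg(t)=g(t+s)$.

For $z_0=0$ we have $Lz_t=(\kappa*\dot z)(t)$, where
$$
\kappa(s)=\one_{(0,1)}(s)A_2(-s)+\int_0^{\min(s,1)}A_3(-\sigma)\dd\sigma,\qquad s>0 .
$$
The kernel $\kappa$ equals a constant $\kappa_\infty$ on $(1,\infty)$. Thus (\ref{sys}) is a Volterra equation for $\dot z$. On $X^*$-valued functions we introduce the operators
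$$
P_0w=w-\sum_jD_j^*w(\cdot-h_j),\qquad Pw=P_0w-\kappa^**w .
$$
They have bounded causal inverses in every $L_q(0,\tau;X^*)$, because the Neumann series converge in the norm with weight $\e^{-\omega t}$ for large $\omega$. The same argument gives unique solvability of (\ref{sys}) and (\ref{dif}). Define
\begin{align*}
\W_q&=\{w\in L_{q,\rm loc}:\ Pw\mbox{ is constant on }(1,\infty)\},\\
\W^0_q&=\{w\in L_{q,\rm loc}:\ P_0w=0\mbox{ on }(1,\infty)\}.
\end{align*}
We always write $y=B^*w$, $y_m=B^*w_m$, and so on. On $\W_q$ the norms $\|w\|_{q,\tau}$, $\tau\ge2$, are equivalent to $\|Pw\|_{q,2}$. On $\W_q^0$ the norms $\|w\|_{q,\tau}$, $\tau\ge1$, are equivalent to $\|P_0w\|_{q,1}$.

\begin{lem}\label{dual}
The costs $\cost_p(T)$ and $\cost_p^0(T)$ are the best constants in the inequalities
\begin{align}
\|Pw\|_{q,2}&\le\cost_p(T)\,\|y\|_{q,T},\qquad w\in\W_q,\label{obs}\\
\|P_0w\|_{q,1}&\le\cost^0_p(T)\,\|y\|_{q,T},\qquad w\in\W^0_q.\label{obs0}
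\end{align}
\end{lem}
\begin{proof}
Take any $f\in L_q(0,1;X^*)$ and $\xi\in X^*$, and define $w\in\W_q$ by $Pw=f$ on $(0,1)$, $Pw=\xi$ on $(1,\infty)$. Fubini's theorem gives
\begin{align*}
\int_0^1\langle f(t),\dot z(T-t)\rangle\dd t+\langle\xi,z(T-1)\rangle
&=\int_0^T\langle Pw(t),\dot z(T-t)\rangle\dd t\\
&=\int_0^T\langle y(t),u(T-t)\rangle\dd t .
\end{align*}
As $X$ and $U$ are reflexive, for $p<\infty$ the map $(f,\xi)\mapsto y$ is, up to time reversal, the adjoint of $u\mapsto z_T$. For $p=\infty$ the roles of the two maps are exchanged. In both cases (\ref{obs}) expresses the standard duality between surjectivity and boundedness below. The proof of (\ref{obs0}) is the same, with $\kappa=0$ and $\xi=0$.
\end{proof}

We shall use two formulas. First, fix $\tau,\eta>0$ and split $\kappa^*$ on $(0,\tau)$ into a $C^1$ part and a part which is small in $L_1$. Integration by parts in the former gives
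\begin{equation}\label{split}
\|(\kappa^**g)(t)\|\le C_\eta\|Jg\|_{\infty,\tau}+(\kappa_\eta*\|g\|)(t),\qquad 0<t<\tau,
\end{equation}
where $\kappa_\eta\ge0$ is a scalar function with $\int\kappa_\eta\le\eta$. Second, for $g\in C^1[0,\infty)$ and $t>1$,
\begin{equation}\label{der}
(Pg)'(t)=(P_0g')(t)-\int_{-1}^0\bigl(A_2^*(\theta)g'(t+\theta)+A_3^*(\theta)g(t+\theta)\bigr)\dd\theta .
\end{equation}
For $g(t)=\e^{\lambda t}\xi$ the right-hand side equals $\e^{\lambda t}\Delta(\lambda)^*\xi$.

On $\W_1$ we also use the weaker norm
$$
[w]=\|Jw\|_{\infty,2}.
$$
Let $\xi_w$ be the value of $Pw$ on $(1,\infty)$. The function $PJw=JPw$ is bounded by $C[w]$ on $[0,2]$ and is affine with slope $\xi_w$ on $[1,\infty)$. Hence
\begin{equation}\label{weak}
\|\xi_w\|+\|Jw\|_{\infty,\tau}\le C_\tau[w],\qquad w\in\W_1 .
\end{equation}

For $t>1$ we have $P_0S_sw(t)=P_0w(t+s)$ and $PS_sw(t)=Pw(t+s)+\kappa_\infty^*Jw(s)$. So $\W^0_q$ and $\W_q$ are invariant under the shifts $S_s$. Since $\W_1$ is closed in $L_{1,\rm loc}$, it contains the derivative of each of its locally absolutely continuous elements. Put $\Sm=\W_1\cap C^\infty[0,\infty)$ and fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$, $\int\rho=1$. The averaging operators
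$$
M_\varepsilon w(t)=\int_0^1\rho(s)\,w(t+\varepsilon s)\dd s
$$
map $\W_1$ into $\Sm$.

\begin{lem}\label{comm}
Let all $h_j$ be multiples of $h>0$. If $\cost_p^0(T)<\infty$, then $\cost_p^0(\nu h)<\infty$ for $\nu=\lfloor T/h\rfloor$. For $N=1$ and an integer $\nu$, the cost $\cost_p^0(\nu)$ is finite if and only if $\sum_{i<\nu}A_{-1}^iBU=X$.
\end{lem}
\begin{proof}
A function $w\in L_{q,\rm loc}$ belongs to $\W_q^0$ exactly when, for almost every $s\in(0,h)$, the sequence $\xi_i=w(s+ih)$ satisfies $\xi_i=\sum_jD_j^*\xi_{i-h_j/h}$ for $i\ge1/h$. Given a solution of this recursion, apply (\ref{obs0}) to the function equal to $\xi_i$ on $(ih+T-\nu h,\,ih+h)$, $i\ge0$, and to zero elsewhere. We get
$$
\sum_{i<1/h}\|\xi_i\|\le C\sum_{i<\nu}\|B^*\xi_i\| .
$$
Conversely, this inequality, used for almost every $s$, gives (\ref{obs0}) at time $\nu h$. For $N=h=1$ it says that the adjoint of $(B\ A_{-1}B\ \cdots\ A_{-1}^{\nu-1}B)$ is bounded below.
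\end{proof}

\section{Pointwise estimates for the adjoint equation}\label{sec:est}

In this section $\cost_p^0(T_0)<\infty$ for some $p$. Necessarily $T_0\ge1$. We put $\tau=T_0+2$.

Any $g\in L_q(0,\tau;X^*)$ is the sum of $P_0^{-1}(\one_{(0,1)}P_0g)\in\W_q^0$ and $P_0^{-1}(\one_{(1,\tau)}P_0g)$. Hence (\ref{obs0}) implies
\begin{equation}\label{inh}
\|g\|_{q,\tau}\le C\|r_g\|_{q,\mathbb R},\qquad
r_g:=\one_{(0,T_0)}\|B^*g\|+\one_{(1,\tau)}\|P_0g\| .
\end{equation}

\begin{lem}\label{point}
There is a finite positive measure $\mu$ on $\mathbb R$ such that, for every $g\in L_1(0,\tau;X^*)$,
$$
\|g(t)\|\le(\mu*r_g)(t)\quad\mbox{for almost all }t\in(0,\tau).
$$
Consequently $\cost_p^0(T_0)<\infty$ for all $p\in[1,\infty]$.
\end{lem}
\begin{proof}
For $\nu\in\mathbb Z^N$ put $\gamma_\nu=\sum\nu_jh_j$ and $|\nu|=\sum|\nu_j|$. Given an interval $E\subset(0,\tau)$ and $\sigma>0$, consider the bounded weight
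$$
\chi=\sum_\nu\e^{-\sigma|\nu|}\one_{E-\gamma_\nu}\ge\one_E .
$$
Shifting the index of summation, we see that $|\chi(t)-\chi(t-h_j)|\le(\e^\sigma-1)\chi(t-h_j)$. Therefore, for $g\in C([0,\tau];X^*)$,
$$
\|P_0(\chi g)-\chi P_0g\|_{q,(1,\tau)}\le(\e^\sigma-1)\sum_j\|D_j\|\,\|\chi g\|_{q,\tau}.
$$
Apply (\ref{inh}) to $\chi g$. For a small $\sigma$, independent of $E$ and $g$, the last term is absorbed, and
$$
\|g\|_{q,E}\le\|\chi g\|_{q,\tau}\le2C\|\chi r_g\|_{q,\mathbb R}\le2C\sum_\nu\e^{-\sigma|\nu|}\|r_g\|_{q,E-\gamma_\nu}.
$$
The function $r_g$ is bounded, and continuous outside $\{0,1,T_0,\tau\}$. Divide by $|E|^{1/q}$ and shrink $E$ to a point $t$ such that no $t-\gamma_\nu$ lies in this set. Dominated convergence gives the assertion with $\mu=2C\sum_\nu\e^{-\sigma|\nu|}\delta_{\gamma_\nu}$.

Both sides of the inequality depend continuously on $g$ in $L_1$, so it extends to all $g\in L_1$. For $g\in\W_1^0$, Young's inequality now gives (\ref{obs0}) at time $T_0$ with any exponent.
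\end{proof}

In particular, $T_*$ and condition (iii) do not depend on $p$.

\begin{lem}\label{loc}
There are $C>0$ and $\varepsilon_0\in(0,1)$ such that, for all $w\in\W_1$, all $q\in[1,\infty]$ and all intervals $E\subset(0,\tau)$,
\begin{align}
\|w\|_{q,E}&\le C\bigl(\|y\|_{q,T_0}+|E|^{1/q}[w]\bigr),\label{WO}\\
[w]&\le2[M_\varepsilon w]+C\|y\|_{1,T_0},\qquad0<\varepsilon\le\varepsilon_0.\label{mol}
\end{align}
\end{lem}
\begin{proof}
Put $a=\one_{(0,\tau)}\|w\|$ and $b=\one_{(0,T_0)}\|y\|$. On $(1,\infty)$ we have $P_0w=\xi_w+\kappa^**w$. Choose $\eta$ with $\eta\mu(\mathbb R)\le1/2$ and put $\phi=\mu*\kappa_\eta$, so that $\int\phi\le1/2$. Lemma~\ref{point}, (\ref{split}) and (\ref{weak}) give
$$
a\le\mu*b+\phi*a+C[w]\quad\mbox{a.e. on }\mathbb R .
$$
We iterate this inequality. Since $\phi^{*i}*a\to0$ in $L_1$, we obtain $a\le\mu_1*b+2C[w]$ with the finite measure $\mu_1=\sum_{i\ge0}\phi^{*i}*\mu$. This implies (\ref{WO}).

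Next, $J(S_sw-w)(t)=\int_t^{t+s}w-\int_0^sw$. By (\ref{WO}) with $q=1$,
$$
[M_\varepsilon w-w]\le C(\|y\|_{1,T_0}+\varepsilon[w]),
$$
and (\ref{mol}) follows.
\end{proof}

The last estimate says that a continuous output which is small before $T_0$ remains small for a uniform time after $T_0$.

\begin{lem}\label{jump}
There is $C>0$ with the following property. For every $\eta\in(0,1)$ there is $\delta\in(0,\varepsilon_0)$ such that all continuous $w\in\W_1$ satisfy
$$
\|y\|_{\infty,T_0+\delta}\le C\bigl(\|y\|_{\infty,T_0}+\eta[w]\bigr).
$$
\end{lem}
\begin{proof}
Put $Y=\|y\|_{\infty,T_0}$ and $V=\|w\|_{\infty,\tau+1}$. By (\ref{WO}) and the equivalence of norms, $V\le C(Y+[w])$. We apply Lemma~\ref{point} to $g=S_sw-w$, $0<s\le\delta$, at points $t\in(T_0,T_0+\delta)$.

The first term of $r_g(t-\gamma)$ vanishes for $\gamma\le0$. It is at most $2Y$ for $\gamma\ge2\delta$, and at most $2\|B\|V$ for $0<\gamma<2\delta$. On $(1,\tau)$ we have $P_0g=S_s(\kappa^**w)-\kappa^**w$. So the second term is at most $\omega(\delta)V$, where
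$$
\omega(\delta)=\sup_{0<s\le\delta}\|\kappa(\cdot+s)-\kappa\|_{1,(-1,\tau)}.
$$
Letting $t\downarrow T_0$, we get
$$
\|w(T_0+s)-w(T_0)\|\le CY+C\bigl(\mu((0,2\delta))+\omega(\delta)\bigr)V .
$$
The coefficient of $V$ tends to zero with $\delta$. Finally, $\|y(T_0)\|\le Y$ by continuity.
\end{proof}

\section{Necessary conditions of controllability}\label{sec:nec}

\begin{thm}\label{nec}
For all $T$ and $p$ we have $\cost_p^0(T)\le\cost_p(T)$. If $\cost_p(T)<\infty$, then {\rm(i)} holds. If $\cost^0_p(T)<\infty$, then {\rm(ii)} holds.
\end{thm}
\begin{proof}
By Dirichlet's theorem there are $\omega_m\to+\infty$ such that $\e^{{\rm i}\omega_mh_j}\to1$ for all $j$. Let $w\in\W_q^0$, and put $g_m=\e^{{\rm i}\omega_mt}w$ and $w_m=P^{-1}(\e^{{\rm i}\omega_mt}P_0w)\in\W_q$. By the Riemann--Lebesgue lemma, $Jg_m\to0$ uniformly on $[0,T]$. Hence $\kappa^**g_m\to0$ in $L_q(0,T)$ by (\ref{split}). Also $P_0g_m-\e^{{\rm i}\omega_mt}P_0w\to0$ by the choice of $\omega_m$. It follows that $w_m-g_m\to0$ in $L_q(0,T)$, and
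$$
\|P_0w\|_{q,1}=\|Pw_m\|_{q,2}\le\cost_p(T)\|y_m\|_{q,T}\longrightarrow\cost_p(T)\|y\|_{q,T}
$$
whenever $\cost_p(T)$ is finite. This proves the first assertion.

Now let $\tau=T+2$ and $g(t)=\e^{\lambda t}\xi$. Define $w\in\W_q$ by $Pw=Pg$ on $(0,1)$ and $Pw=(Pg)(1+)$ on $(1,\infty)$. By (\ref{der}), $\|w-g\|_{q,\tau}\le C_\lambda\|\Delta(\lambda)^*\xi\|$. Hence (\ref{obs}) gives
\begin{equation}\label{haut}
\|\xi\|\le C_\lambda\bigl(\|\Delta(\lambda)^*\xi\|+\|B^*\xi\|\bigr),\qquad\xi\in X^*,
\end{equation}
which is the dual form of (i).

Finally, substitute the same $g$ in (\ref{inh}) with $T_0=T$. On $(1,\tau)$ we have $P_0g(t)=\e^{\lambda(t-1)}\e^\lambda D(\lambda)^*\xi$. Division by $\|\e^{\lambda t}\|_{q,\tau}$ gives (ii).
\end{proof}

\section{Sufficient conditions and the cost of control}\label{sec:suf}

A commuting family of bounded operators on a nonzero complex Banach space has a nonempty joint approximate point spectrum \cite{SZ}. Passing to the completion of a quotient space, we may state this as follows.

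\begin{lem}\label{SZ}
Let $\mathcal N$ be a complex vector space with a nonzero seminorm $|\cdot|$, and let $\{R_s\}$ be commuting linear operators on $\mathcal N$ which are bounded for this seminorm. Then there are complex numbers $\chi(s)$ such that, for every finite set $F$ of indices,
$$
\inf_{|x|=1}\ \sum_{s\in F}|R_sx-\chi(s)x|=0 .
$$
\end{lem}

\begin{thm}\label{sufdif}
If {\rm(ii)} holds, then $T_*<\infty$.
\end{thm}
\begin{proof}
Suppose that $\cost^0_1(T)=\infty$ for all $T$. Let $\mathcal N$ consist of the sequences $x=(w_m)$ in $\W_\infty^0$ such that
$$
|x|:=\limsup\|w_m\|_{\infty,1}<\infty,\qquad\|y_m\|_{\infty,T}\to0\quad\mbox{for every }T .
$$
By Lemma~\ref{dual}, this seminorm is nonzero. The shifts $S_s$, $s\ge0$, act on $\mathcal N$, with norms locally bounded in $s$. Let $\chi$ be given for them by Lemma~\ref{SZ}. Then $\chi$ is locally bounded, $\chi(0)=1$ and $\chi(s+t)=\chi(s)\chi(t)$. We claim that
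$$
Q=\chi(1)I-\sum_j\chi(1-h_j)D_j
$$
is a norm limit of operators $\e^\lambda D(\lambda)$.

If $\chi$ has a zero, then it vanishes on $(0,\infty)$, and $Q=-D_N$ is the limit as $\lambda\to-\infty$. Otherwise $\log|\chi|$ is additive and locally bounded above, so $|\chi(s)|=\e^{\sigma s}$ for some real $\sigma$. Then $\e^{-\sigma s}\chi(s)$ extends to a character of the discrete group $\mathbb R$. By Kronecker's theorem, it is approximated on any finite set by functions $\e^{{\rm i}\omega s}$. The claim follows, and (ii) gives $\|Q^*\xi\|+\|B^*\xi\|\ge c\|\xi\|$.

Every $w\in\W^0_\infty$ satisfies $S_1w=\sum_jD_j^*S_{1-h_j}w$. Therefore, for $x\in\mathcal N$ and $F=\{1,1-h_1,\dots,1-h_N\}$,
$$
c|x|\le\limsup\|Q^*w_m\|_{\infty,1}\le C\sum_{s\in F}|S_sx-\chi(s)x| .
$$
This contradicts the choice of $\chi$.
\end{proof}

In the rest of this section, (i) holds, $T_0$ is any time with $\cost_p^0(T_0)<\infty$, and $\tau=T_0+2$. For $w\in\Sm$, inequality (\ref{WO}) gives
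\begin{equation}\label{rec}
[w']\le2\|w\|_{\infty,2}\le C\bigl(\|y\|_{\infty,T_0}+[w]\bigr).
\end{equation}

\begin{df}
The number $K=K(T_0)$ is the least integer $k\ge0$ for which there is $C>0$ such that
\begin{equation}\tag{$O_k$}
[w]\le C\|y\|_{W^{k,1}(0,T_0)}\quad\mbox{for all }w\in\Sm .
\end{equation}
\end{df}

\begin{lem}
Such an integer exists.
\end{lem}
\begin{proof}
Otherwise there are $w_m\in\Sm$ with $[w_m]=1$ and $\|y_m\|_{W^{m,1}(0,T_0)}\le1/m$. Let $\mathcal N$ consist of all sequences $x=(w_m)$ in $\Sm$ such that $|x|:=\limsup\|w_m\|_{\infty,\tau}<\infty$ and $\|y_m^{(j)}\|_{\infty,T_0}\to0$ for every $j$. By (\ref{WO}), the sequence just found belongs to $\mathcal N$, and its seminorm is at least $1/2$. Again by (\ref{WO}),
$$
\|w'\|_{\infty,\tau}\le C\bigl(\|y'\|_{\infty,T_0}+2\|w\|_{\infty,2}\bigr),\qquad w\in\Sm .
$$
Thus differentiation is a bounded operator on $\mathcal N$. By Lemma~\ref{SZ} it has an approximate eigenvalue $\lambda$.

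Take $x=(w_m)$ with $|x|=1$ and $|x'-\lambda x|<\eta$, and put $\xi_m=w_m(0)$. Then $B^*\xi_m\to0$. Variation of constants gives
$$
\limsup\|w_m-\e^{\lambda t}\xi_m\|_{C^1[0,\tau]}\le C\eta,
$$
with $C$ independent of $\eta$. Since $(Pw_m)'(2)=0$, formula (\ref{der}) yields $\limsup\|\Delta(\lambda)^*\xi_m\|\le C\eta$. By (\ref{haut}), $\limsup\|\xi_m\|\le C\eta$. Hence $1=|x|\le C\eta$, which is false for small $\eta$.
\end{proof}

\begin{thm}\label{rate}
Let $1\le p\le\infty$. If $K=0$, then $\cost_p(T_0)<\infty$. If $K\ge1$, then
$$
c\,\varepsilon^{1/p-K}\le\cost_p(T_0+\varepsilon)\le C\varepsilon^{1/p-K},\qquad0<\varepsilon\le\varepsilon_0 .
$$
\end{thm}
\begin{proof}
Let $K=0$. Since $M_\varepsilon w\to w$ in $L_{1,\rm loc}$, inequality $(O_0)$ extends to $\W_1$. Together with (\ref{WO}) it gives (\ref{obs}) at time $T_0$. From now on $K\ge1$.

\emph{Step 1: a stronger form of $(O_K)$.} We show that
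\begin{equation}\label{OC}
[w]\le C\|y\|_{C^{K-1}[0,T_0]},\qquad w\in\Sm .
\end{equation}
Denote the norm on the right by $Y$. By (\ref{rec}), $[w^{(j)}]\le C(Y+[w])$ for $j\le K-1$. Let $\eta\in(0,1)$, and let $\delta$ be given by Lemma~\ref{jump}. Applying that lemma to these derivatives, we get
$$
\|y\|_{C^{K-1}[0,T_0+\delta]}\le C(Y+\eta[w]).
$$
Here and below $C$ does not depend on $\eta$ or $\delta$. The same bound holds for $M_\delta y$ in $C^{K-1}[0,T_0]$. Moreover,
$$
(M_\delta y)^{(K)}(t)=-\delta^{-1}\int_0^1\rho'(s)\,y^{(K-1)}(t+\delta s)\dd s .
$$
The norm of this function is at most $C\delta^{-1}Y$ on $[0,T_0-\delta]$, and at most $C\delta^{-1}(Y+\eta[w])$ on $[T_0-\delta,T_0]$. Consequently
$$
\|M_\delta y\|_{W^{K,1}(0,T_0)}\le C\delta^{-1}Y+C\eta[w].
$$
Now (\ref{mol}) and $(O_K)$ give $[w]\le C\delta^{-1}Y+C\eta[w]$. Fixing $\eta$ small enough, we obtain (\ref{OC}).

\emph{Step 2: the upper bound.} Let $w\in\W_q$. By H\"older's inequality,
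$$
\|M_\varepsilon y\|_{C^{K-1}[0,T_0]}\le C\varepsilon^{1-K-1/q}\|y\|_{q,T_0+\varepsilon}=C\varepsilon^{1/p-K}\|y\|_{q,T_0+\varepsilon}.
$$
By (\ref{OC}) and (\ref{mol}), the same bound holds for $[w]$. By (\ref{WO}) it then holds for $\|w\|_{q,\tau}$, and Lemma~\ref{dual} applies.

\emph{Step 3: the lower bound.} As $(O_{K-1})$ fails, there are $w_m\in\Sm$ with $[w_m]=1$ and $y_m\to0$ in $W^{K-1,1}(0,T_0)$. For $j\le K-2$ we have $y_m^{(j)}\to0$ uniformly on $[0,T_0]$. So $[w_m^{(K-1)}]$ is bounded, by (\ref{rec}).

Fix $\varepsilon$ and let $m\to\infty$. Inequality (\ref{WO}) with $q=1$ gives
$$
\|y_m^{(K-1)}\|_{1,(T_0,T_0+2\varepsilon)}\le C\varepsilon+o(1).
$$
Integrating $K-1$ times from $T_0$, we find $\|y_m\|_{1,T_0+2\varepsilon}\le C\varepsilon^K+o(1)$. We also have $\|M_\varepsilon y_m(t)\|\le C\varepsilon^{-1}\|y_m\|_{1,(t,t+\varepsilon)}$. Hence $M_\varepsilon y_m\to0$ uniformly on $[0,T_0-\varepsilon]$, and its norm is at most $C\varepsilon^{K-1}+o(1)$ on $[T_0-\varepsilon,T_0+\varepsilon]$. Therefore
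$$
\limsup\|M_\varepsilon y_m\|_{q,T_0+\varepsilon}\le C\varepsilon^{K-1+1/q}=C\varepsilon^{K-1/p}.
$$
On the other hand, (\ref{mol}) gives $1/2-o(1)\le[M_\varepsilon w_m]\le C\|PM_\varepsilon w_m\|_{q,2}$. It remains to apply (\ref{obs}) to $M_\varepsilon w_m$.
\end{proof}

We can now conclude the proof of Theorem~\ref{T1}. Necessity and the absence of controllability for $T<T_*$ follow from Theorem~\ref{nec}. If (i) and (ii) hold, then $T_*<\infty$ by Theorem~\ref{sufdif}. For $T>T_*$, Theorem~\ref{rate} with $T_0\in(T_*,T)$ gives $\cost_p(T)<\infty$. Since (ii) is equivalent to $T_*<\infty$, the statement about $N=1$ follows from Lemma~\ref{comm}.

Theorem~\ref{rate} with $T_0=T_*$ is the main assertion of Theorem~\ref{T2}. Condition (iii) holds for commensurate delays by Lemma~\ref{comm}, and for one control by Lemma~\ref{bij} below.

\section{The critical time in the case of one-dimensional control}\label{sec:one}

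In this section and the next, $X=\mathbb C^n$, $U=\mathbb C^r$, ${\rm rank}\,B=r$ and $p=2$. We begin with two lemmas valid for any $r$. Assuming (i)--(iii), we take $T_0=T_*$ and put
$$
\Z=\{w\in\W_1:\ y=0\mbox{ on }(0,T_*)\},\qquad\Z_k=\Z\cap W^{k,1}_{\rm loc}.
$$
By (\ref{WO}), the elements of $\Z$ are locally bounded.

\begin{lem}\label{chain}
Assertion {\rm(1)} of Theorem~\ref{T3} holds, and $d=\dim\Z$. For each $w\in\Z$ the limit $y(T_*+)$ exists. If it is zero for all $w\in\Z$, then $K=0$.
\end{lem}
\begin{proof}
The operator $J:L_2(0,2)\to C[0,2]$ is compact. So (\ref{WO}) with $q=2$ shows that the map $w\mapsto y|_{(0,T_*)}$ on $\W_2$ has closed range and a finite-dimensional kernel, namely $\Z$. By duality the reachable set is closed and $d=\dim\Z$.

We need the following observation.

$(*)$ \emph{If $w_m\in\W_1$, $[w_m]$ is bounded and $\|y_m\|_{1,T_*}\to0$, then a subsequence of $w_m$ converges in $L_{1,\rm loc}$.}

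Indeed, (\ref{WO}) with $q=1$ shows that the functions $Jw_m$ are equicontinuous on $[0,2]$. Thus a subsequence is Cauchy for $[\,\cdot\,]$. By (\ref{WO}) again, it is Cauchy in $L_{1,\rm loc}$.

Next, $(O_k)$ holds if and only if $\Z_k=\{0\}$. If $w\in\Z_k$, then $M_\varepsilon w\to w$ in $W^{k,1}_{\rm loc}$, so $(O_k)$ forces $w=0$. If $(O_k)$ fails, take $w_m\in\Sm$ with $[w_m]=1$ and $y_m\to0$ in $W^{k,1}(0,T_*)$. By (\ref{rec}), observation $(*)$ applies to $w_m^{(j)}$ for every $j\le k$. A subsequence therefore converges in $W^{k,1}_{\rm loc}$ to a nonzero element of $\Z_k$.

If $\Z_k=\Z_{k+1}$, then $\Z_k$ is invariant under differentiation, so $\Z_k\subset\Z_K=\{0\}$. Hence all inclusions in
$$
\Z=\Z_0\supset\Z_1\supset\dots\supset\Z_K=\{0\}
$$
are strict, and $K\le d$.

For $w\in\Z$ and $0<s<1$ put $g_s=(S_sw-w)/s$. Then
$$
[g_s]\le2\|w\|_{\infty,3},\qquad\|B^*g_s\|_{1,T_*}=s^{-1}\|y\|_{1,(T_*,T_*+s)}\le\|y\|_{\infty,T_*+1}.
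$$
By (\ref{WO}), $g_s$ is bounded in $L_{1,\rm loc}$. So $w$ has locally bounded variation, and $y(T_*+)$ exists. If this limit is zero, then $(*)$ applies to $g_s$ as $s\to0$, and $w\in\Z_1$. If this is so for all $w\in\Z$, then $\Z_0=\Z_1$ and $K=0$. In general, the kernel of the map $\Z_k\ni w\mapsto y^{(k)}(T_*+)\in\mathbb C^r$ lies in $\Z_{k+1}$. Hence $\dim\Z_k/\Z_{k+1}\le r$ and $d\le rK$.
\end{proof}

Denote by $\Phi:u\mapsto z_{T_*}$ and $\Phi^0:u\mapsto v_{T_*}$ the control maps of (\ref{sys}) and (\ref{dif}).

\begin{lem}\label{ind}
If $\Phi^0$ is bijective, then $d=n+\dim\ker\Phi$.
\end{lem}
\begin{proof}
Convolution with an integrable matrix kernel is compact in $L_2(0,T_*)$. So, in the coordinates $(\varphi',\varphi(-1))\in L_2\oplus\mathbb C^n$, the map $\Phi$ is a compact perturbation of $u\mapsto(\Phi^0u,0)$. Its Fredholm index is therefore $-n$.
\end{proof}

Now let $r=1$. We regard $P_0$ and $P$ as invertible matrices over the commutative convolution algebra of locally finite measures on $[0,\infty)$. Their determinants are invertible in this algebra, and
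\begin{equation}\label{cram}
(\det P)*y=B^*({\rm adj}\,P)*(Pw).
\end{equation}
The same formula holds for $P_0$.

\begin{lem}\label{bij}
If $r=1$ and {\rm(ii)} holds, then $T_*=n$ and $\Phi^0$ is bijective.
\end{lem}
\begin{proof}
We first show that $\cost_2^0(n)<\infty$; this is the saturation property of \cite[Theorem 4.7]{CFMS}. For $w\in\W_2^0$, formula (\ref{cram}) shows that $(\det P_0)*y$ vanishes on $(n,\infty)$. Hence $\|y\|_{2,T}\le C_T\|y\|_{2,n}$ for every $T$, and the claim follows from Theorem~\ref{sufdif}.

Next we show that $u\mapsto v_n$ is injective on $L_2(0,n)$. This is obvious for $n=1$, so let $n\ge2$, and choose coordinates in which $B=(0,\dots,0,1)^{\rm T}$. Suppose that $v_n=0$ and extend $u$ by zero. Then $v$ is supported in $[0,n-1]$, and its Laplace transform $\hat v(\lambda)$ is annihilated by the first $n-1$ rows of $D(\lambda)$.

Put $m(\lambda)=\max(1,\e^{-{\rm Re}\,\lambda})$. By (ii), and since $D(\lambda)\to I$ as ${\rm Re}\,\lambda\to+\infty$, the singular values of the matrix formed by these rows are at least $c\,m(\lambda)$. Its kernel is spanned by the vector $G(\lambda)$ of its signed maximal minors, and $\|G(\lambda)\|\ge(c\,m(\lambda))^{n-1}$ by the Cauchy--Binet formula. Thus $\hat v=\phi\,G$ with an entire scalar function $\phi$. Since $\|\hat v(\lambda)\|\le\|v\|_{L_1}m(\lambda)^{n-1}$, the function $\phi$ is bounded. It tends to zero as $\lambda\to+\infty$, so $\phi=0$. Hence $v=0$ and $u=0$.

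The control map at time $n$ is therefore bijective. For $T<n$, the control map at time $T$ is its restriction to the controls vanishing on $(0,n-T)$, and is not onto.
\end{proof}

\begin{thm}
Assertion {\rm(2)} of Theorem~\ref{T3} holds.
\end{thm}
\begin{proof}
The three lemmas give $T_*=n$ and $K=d\ge n$. Let $w\in\Z$. The distributional derivatives of $Pw$ and of the entries of $P$ are supported in $[0,1]$. The right-hand side of (\ref{cram}) is a linear combination of convolutions of $n$ such factors, so its $n$th derivative is supported in $[0,n]$. Hence $(\det P)*y$ is a polynomial of degree less than $n$ on $(n,\infty)$. It vanishes on $(0,n)$ because $w\in\Z$.

If this polynomial is zero, then $y\equiv0$, and $w=0$ by (\ref{obs}) with $T>n$. Thus $d=\dim\Z\le n$.
\end{proof}

\section{The critical time: the multivariable case}\label{sec:mult}

Here $N=1$, the pair $(A,B)$ with $A=A_{-1}$ is controllable, and $T_*=n_1$.

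If $n=rn_1$, the matrix $(B\ AB\ \cdots\ A^{n_1-1}B)$ is invertible, and so is $\Phi^0$. Lemmas~\ref{chain} and~\ref{ind} give $rK\ge d\ge n$, which is assertion (3) of Theorem~\ref{T3}. For assertion (4) we first construct one suitable operator $L$.

\begin{lem}\label{constr}
If $n<rn_1$, there is an operator $L$, consisting of finitely many retarded point delays, for which (\ref{sys}) is exactly controllable at time $n_1$.
\end{lem}
\begin{proof}
The matrix $(B\ \cdots\ A^{n_1-1}B)$ has a nontrivial kernel and $B$ is injective. So for some $l\le n_1-1$ there are vectors $u_j$ and $x_j$, with not all $x_j$ zero, such that
$$
x_j=Ax_{j-1}+Bu_j\quad(0\le j\le l),\qquad x_{-1}=x_l=0 .
$$
Take $l$ minimal. Then $x_0\ne0$, and $x_0,\dots,x_{l-1}$ are linearly independent. Indeed, suppose that $\sum_{i\le l'}\alpha_ix_i=0$ with $\alpha_{l'}=1$ and $l'<l$. Setting $x_j=0$ for $j<0$, we would obtain a shorter sequence $x_j'=\sum_i\alpha_ix_{j+i-l'}$ of the same kind, with $x_0'=x_0$ and $x'_{l'}=0$.

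Choose a functional $\psi$ with $\langle\psi,x_{l-1}\rangle=1$ and $\langle\psi,x_j\rangle=0$ for $j<l-1$. Let $e_1,\dots,e_n$ be a basis of $\mathbb C^n$, let $\theta_1,\dots,\theta_n\in(0,1)$ be distinct, and put
$$
Lf=f(0)+\eta\sum_{i=1}^n\langle\psi,f(-\theta_i)\rangle e_i .
$$
For $\eta=0$ we have $\Delta(\lambda)=(\lambda-1)I-\lambda\e^{-\lambda}A$. The two scalar coefficients never vanish together, so (i) follows from the Hautus test for $(A,B)$. The control map at time $n_1+1$ is then onto, and it remains onto for small $\eta$. We fix such an $\eta\ne0$; then (i) holds.

Let $w\in\Z$. The function $P_0w=\xi_w+\kappa^**w$ is continuous on $[1,\infty)$. Hence $w(j+s)-A^{*j}w(s)$ agrees with a continuous function of $s\in[0,1]$ for every integer $j\ge0$. Since $B^*w(j+s)=0$ for $j<n_1$, the Kalman condition shows that $w$ is continuous outside the integers, with one-sided limits at the integers.

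For $0<s<1$, summation by parts gives
$$
\sum_{j=0}^{l-1}\langle P_0w(l-j+s),x_j\rangle=\sum_{j=0}^{l}\langle y(l-j+s),u_j\rangle=0,
$$
because $l+s<n_1$. Substitute $P_0w=\xi_w+\kappa^**w$ and differentiate in $s$. We get
$$
\sum_{j=0}^{l-1}\langle w(l-j+s),x_j\rangle+\eta\sum_{i=1}^n\langle w(1+s-\theta_i),e_i\rangle=0
$$
for almost all $s\in(0,1)$. The jump of the left-hand side at $s=\theta_i$ is $\eta\langle w(1+)-w(1-),e_i\rangle$. Therefore $w$ is continuous at $1$. By the continuity of $P_0w$, it is then continuous at $2,3,\dots$ as well. In particular $y(n_1+)=0$, and $K=0$ by Lemma~\ref{chain}.
\end{proof}

\begin{thm}
Assertion {\rm(4)} of Theorem~\ref{T3} holds.
\end{thm}
\begin{proof}
The Volterra operator defining $\dot z$ is invertible and depends affinely on $(A_2,A_3)$. So $\Phi=\Phi(L)$ depends analytically on the kernels, and its surjectivity is an open condition.

Let $L_1$ be given by Lemma~\ref{constr}; its kernels are bounded. Let $R$ be a bounded right inverse of $\Phi(L_1)$. For an arbitrary $L_0$ put $L_\zeta=(1-\zeta)L_0+\zeta L_1$. The operators $\Phi(L_\zeta)R-I$ form an entire family of compact operators, vanishing at $\zeta=1$. By the analytic Fredholm theorem, $\Phi(L_\zeta)R$ is invertible outside a discrete set of $\zeta$. Hence $\Phi(L_\zeta)$ is onto for all small $\zeta\ne0$.
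\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{1. Controllability at the critical time.} Consider
$$
\dot z_1(t)=\dot z_2(t-1)+z_3(t-\tfrac12),\qquad\dot z_2=u_1,\qquad\dot z_3=u_2 .
$$
This system belongs to the class of \cite{RSB}, with $n=3$, $r=2$ and $n_1=2$. Let a target $\varphi\in W^{1,2}(1,2;\mathbb C^3)$ be given. Choose $z_3\in W^{1,2}(0,2)$ with $z_3(0)=0$, $z_3=\varphi_3$ on $[1,2]$, and
$$
\int_0^{1/2}z_3=\varphi_1(1),\qquad\int_{1/2}^{3/2}z_3=\varphi_1(2)-\varphi_1(1)-\varphi_2(1).
$$
On $[0,1]$ define $z_2$ by $z_2(0)=0$ and $\dot z_2(t)=\dot\varphi_1(t+1)-z_3(t+\frac12)$. Then $z_2(1)=\varphi_2(1)$, and we continue $z_2$ by $\varphi_2$. The first equation gives $z_1(1)=\varphi_1(1)$ and $\dot z_1=\dot\varphi_1$ on $(1,2)$. So every target is reached at time $T=n_1$.

\paragraph{2. Large $K$ in dimension four.} Given $m\ge1$, choose polynomials $a,b$ such that the measures $\alpha_1=\delta_0-a(s)\dd s$ and $\alpha_2=\delta_1-b(s)\dd s$ on $[0,1]$ annihilate all polynomials of degree at most $m$. Take $\beta>0$ with $\hat\alpha_1(\beta)\ne0$, and consider
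$$
\alpha_1*\dot z_1=\alpha_2*\dot z_2+z_4,\quad\dot z_2=u_1,\quad
\dot z_3(t)=\dot z_4(t-1)+\beta z_3(t),\quad\dot z_4=u_2 .
$$
Here $N=1$, $n=4$ and $r=n_1=2$. The first and third rows of $\Delta(\lambda)$ are $(\lambda\hat\alpha_1,-\lambda\hat\alpha_2,0,-1)$ and $(0,0,\lambda-\beta,-\lambda\e^{-\lambda})$. They are independent for every $\lambda$, so (i) holds.

For $2\le j\le m+1$, the function $z=(J^j\alpha_2,J^j\alpha_1,0,0)$ is a Lipschitz trajectory supported in $[0,1]$. Thus $\dim\ker\Phi\ge m$, and Lemmas~\ref{chain} and~\ref{ind} give $K\ge2+m/2$. So the rate, unlike the critical time, depends on $L$.

\paragraph{3. Operator coefficients.} Let $\Lambda$ be a bounded operator in a Hilbert space $H\ne\{0\}$, let $X=H\oplus H$, $U=H$, and
$$
\dot z_1(t)=\dot z_2(t-1)+\Lambda z_1(t),\qquad\dot z_2=u .
$$
Then $n_1=2$, and (i) holds exactly when $\Lambda$ is onto. Assume this. For $t\ge1$ the elements of $\Sm$ satisfy $w_1'=\Lambda^*w_1$ and $w_2'(t)=w_1'(t-1)$, and $y=w_2$. In particular $y'(2)=\Lambda^*w_1(1)$, which gives $(O_2)$. The averages of the function
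$$
w_1(t)=\e^{(t-1)_+\Lambda^*}\xi,\qquad w_2(t)=\e^{(t-2)_+\Lambda^*}\xi-\xi,\qquad\xi\ne0,
$$
violate $(O_1)$. Hence $\cost_p(2+\varepsilon)$ has the exact order $\varepsilon^{1/p-2}$.

\paragraph{4. Condition (iii) cannot be omitted.} Let $\alpha\in(0,\frac12)$ be irrational, and consider the system $\dot z_1=u_1$, $\dot z_2=u_2$,
$$
\dot z_3(t)=\dot z_1(t-1)+\dot z_2(t-\tfrac12)-\dot z_2(t-\tfrac12-\alpha)-\dot z_2(t-\alpha)+z_3(t),
$$
with Euclidean norms. The third row of $\Delta(\lambda)$ contains the entries $-\lambda\e^{-\lambda}$ and $\lambda-1$, so (i) holds.

We study (\ref{dif}) at time $T=\frac32+\varepsilon$, where $0\le\varepsilon<\min(\alpha,\frac12-\alpha)$. Shift time so that the target is prescribed on $(0,1)$. Then $v_1,v_2$ are free on $(-\frac12-\varepsilon,0)$ and vanish earlier. The choice of $v_1$ gives $v_3$ any values on $(\frac12-\varepsilon,1)$ and does not affect it on $(0,\frac12-\varepsilon)$.

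Regard $g(t)=v_2(t-\frac12)$, $0<t<\frac12$, as a function on the circle $\mathbb R/\frac12\mathbb Z$. The target determines $f=v_3+\one_{(\alpha,1/2)}v_2(\cdot-\alpha)$ on $(0,\frac12)$. To reach the target it is necessary that
\begin{equation}\label{coh}
g(t)-g(t-\alpha)=f(t)
\end{equation}
outside $E=(\alpha-\varepsilon,\alpha)\cup(\frac12-\varepsilon,\frac12)$. Taking $v_2=0$ before $-\frac12$, we see that it is sufficient to solve (\ref{coh}) outside $(\frac12-\varepsilon,\frac12)$.

For $\varepsilon>0$ this can be done in $L_p$, since every orbit of the rotation enters the latter interval in a bounded number of steps. For $\varepsilon=0$ it requires $\int f=0$. Thus $T_*=\frac32$, condition (ii) holds, and (iii) fails.

Suppose now that $a,b,M$ are positive integers, $b$ is large, $\varepsilon=1/(24b)$ and $M|\alpha-a/(2b)|\le\varepsilon$. The set $\bigcup_{0\le j<M}(E+j\alpha)$ is covered by $2b$ arcs of length $3\varepsilon$. Its complement therefore has measure at least $\frac14$. For the target $(0,0,1)$, equation (\ref{coh}) gives $g(t)-g(t-M\alpha)=M$ on this complement, so $\|g\|_{L_1}\ge M/8$. By Theorem~\ref{nec},
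$$
\cost_p(T_*+\varepsilon)\ge\cost^0_p(T_*+\varepsilon)\ge M/8 .
$$
Let $\Psi$ be any positive function on $(0,1)$. The numbers $\alpha$ admitting such approximations with $M\ge8\Psi(1/(24b))$ for infinitely many $b$ form a residual set. For an irrational $\alpha$ in this set, $\cost_p(T_*+\varepsilon)\ge\Psi(\varepsilon)$ along a sequence $\varepsilon\to0$.

\subsection*{Conclusion}

The difference part of a controllable neutral system determines its critical time. When the difference part is controllable at that time, the remaining terms affect the order of the cost only through the integer $K$. We have not determined the leading constant in Theorem~\ref{T2}. For incommensurate delays and several controls, we have identified the critical time with that of (\ref{dif}), but have not given a formula for it.

\end{document}
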